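# Density Limits the Redundancy of Incoherent Frames: Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Embedding a DFT or Hadamard matrix in a binary matrix gives unit norm tight frames (UNTFs) with $m$ rows, $k$ nonzero entries per column, coherence at most $r/k$ and $k(m/k)^{r+1}$ columns. We ask how many more columns a matrix of the same density can have when its entries are arbitrary real or complex numbers.**

We first extend the Welch bound to matrices of given density. At coherence $1/k$, the extension allows at most $(k+1)m(m-1)/(k(k-1))$ columns. A complex embedded frame attains this number whenever a $(2,k,m)$-Steiner system exists. We then show that, for fixed $r$, $k\ge4(r+1)^2$ and $m\ge3k$, no matrix with at most $k$ nonzero entries per column and coherence $r/k$ has more than $O_r(k(m/k)^{r+1})$ columns.

The embedding operation nevertheless loses a factor that grows rapidly with $r$. Let the coherence be $(r+\gamma)/k$ with $\gamma\in(0,1)$ fixed, let $k\ge C_\gamma r^2$, and let $m$ be sufficiently large. We show that the optimum equals $k(m/k)^{r+1}$ times $2^{r+O_\gamma(\log 2r)}$ for real matrices, and times $r^{r/2}e^{O_\gamma(r)}$ for complex matrices. For $\gamma>1/2$ and $k$ a power of two, we attain the real rate explicitly with $m=k^4/2$.

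***Index Terms*—** Unit norm tight frame, coherence, sparse matrix, Welch bound, Steiner system.

## I. Introduction

A sensing matrix with unit norm columns is commonly judged by three numbers. Its *coherence* is the largest modulus of an inner product of two distinct columns, its *redundancy* is the number of columns per row, and its *density* is the fraction of entries that are nonzero. One would like high redundancy together with low coherence and low density.

Sasmal and Murthy [1] pursue these goals through the embedding operation of [2], which has also been used in [3], [4]. They show that it yields a unit norm tight frame (UNTF) when a UNTF is embedded in a binary matrix with constant row and column weights. Building on the matrices of DeVore [5], they obtain, for a prime power $p$ and $1\le r<k\le p$, complex UNTFs with $m=pk$ rows, column weight $k$, coherence at most $r/k$, and
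$$B=k\,(m/k)^{r+1}\tag{1}$$
columns. These frames are rigid: all nonzero entries have the same modulus, and two supports either coincide or meet in at most $r$ places. A general matrix of the same density can use unequal magnitudes, and it can cancel large overlaps through signs or phases. *How much redundancy does the embedding operation give up?*

The available bounds do not answer this question. The Welch bound [6] ignores density, and the sparsest tight frames found in [7] are not required to be incoherent. The Johnson bound [8] applies to binary matrices; see [9] for its use in compressed sensing.

The closest result we know is due to Nelson and Nguyễn [10, Lemma 9 and Theorem 10]. It bounds the number of real $k$-sparse unit vectors with small coherence $\mu$ by $O(1/\mu)\,2^t\binom mt\binom{2(k+t)}t$, where $t\approx7\mu k$. This suffices for their lower bound on the order of $k$. At $\mu=r/k$, however, it gives $O_r(k(mk)^{7r})$, which is far above (1).

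Our contributions are as follows.

1. We prove a Welch bound that accounts for density. For $k<m$, equality forces a UNTF with constant row and column weights, which is the structure imposed in [1]. The bound gives the exact complex optimum at coherence $1/k$ whenever a $(2,k,m)$-Steiner system exists.
2. We prove a Johnson type bound for arbitrary real or complex entries. For fixed $r$, $k\ge4(r+1)^2$ and $m\ge3k$, it shows that (1) cannot be exceeded by more than a factor depending only on $r$.
3. We determine how the best factor grows with $r$ at coherence $(r+\gamma)/k$, for fixed $0<\gamma<1$, $k\ge C_\gamma r^2$ and sufficiently large $m$. Our real upper and lower bounds differ by a factor $O_\gamma(r)$.
4. For $\gamma>1/2$ and $k$ a power of two, we construct explicit real frames with $k^4/2$ rows and $\Omega_\gamma(2^rB/r)$ columns, provided $k\ge(r+1)/(2\gamma-1)$.

Table I collects the main bounds.

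**TABLE I. Largest number of columns with $m$ rows and column weight at most $k$.** Here $s=r+1$, $0<\gamma<1$ and $k_0=\max\{400s^2/\gamma^4,\ 4s^2/(1-\gamma)\}$.

| Coherence | Field | Lower bound | Upper bound | Conditions |
|---|---|---|---|---|
| $\frac1k$ | $\mathbb C$ | $\frac{(k+1)m(m-1)}{k(k-1)}$ | the same | a $(2,k,m)$-Steiner system exists |
| $\frac{r+\gamma}k$ | $\mathbb R$ | $\frac{\gamma^2}{20s}2^rB$ | $\frac{528}{(1-\gamma)^2}2^rB$ | $k\ge k_0$, $m\ge m_0(k,r,\gamma)$ |
| $\frac{r+\gamma}k$ | $\mathbb C$ | $\frac{\gamma^2}{20s}\left(\frac s6\right)^{s/2}B$ | $\frac{264}{(1-\gamma)^2}\left(\frac{162s}{1-\gamma}\right)^{s/2}B$ | $k\ge k_0$, $m\ge m_0(k,r,\gamma)$ |
| $\frac rk$ | $\mathbb R$ | $2^rk^{r+1}$ | $1056\cdot2^rk^{r+5}$ | $m=k^2$, $k=2^j\ge512$, $1\le r\le\sqrt k$ |

Sections II and III present the upper bounds. Sections IV and V give constructions from finite fields and hypergraph packings. Section VI compares the results with earlier work, and Section VII concludes. The proofs of the theorems are in the Appendix.

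## II. A Welch Bound for Matrices of Given Density

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, the *weight* of a vector is its number of nonzero entries, and $e_i$ is the standard basis vector with label $i$.

*Definition 1:* For $0\le\mu<1$, let $N_{\mathbb K}(m,k,\mu)$ be the largest number of unit vectors in $\mathbb K^m$, each of weight at most $k$, whose coherence is at most $\mu$.

*Definition 2 (Embedding [2]):* Let $\Psi$ be a binary matrix with column weight $k$, and let $T$ have $k$ rows. The matrix $\Psi\circledast T$ has one column for each pair consisting of a column of $\Psi$ and a column of $T$. It is formed by writing the latter on the support of the former.

Our first result restricts only the total number of nonzero entries.

***Theorem 1:*** Let $m\ge2$ and $1\le k\le m$ be integers. Let $\Phi\in\mathbb C^{m\times M}$ have unit norm columns, density at most $k/m$, and coherence at most $\mu<1$. Then
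$$M\left(1+\frac{(k-1)^2}{m-1}-k^2\mu^2\right)\le km\,(1-\mu^2).\tag{2}$$
If $k<m$ and equality holds, then:

1. every column has weight $k$, and all nonzero entries have modulus $1/\sqrt k$;
2. all rows have the same weight, and $\Phi$ is a UNTF;
3. any two distinct columns whose supports meet have an inner product of modulus $\mu$.

*Proof:* See Sec. VIII-B1. ∎

For $k=m$, inequality (2) is the Welch bound. It is also sharp in the sparse regime. Recall that a $(2,k,m)$-Steiner system is a family of $k$-subsets of an $m$-set, called blocks, that covers each pair of points exactly once.

***Corollary 1:*** Let $2\le k\le m$. A matrix with $m$ rows, unit norm columns, density at most $k/m$ and coherence at most $1/k$ has at most
$$\frac{(k+1)\,m(m-1)}{k(k-1)}\tag{3}$$
columns. If a $(2,k,m)$-Steiner system exists, then $N_{\mathbb C}(m,k,1/k)$ equals (3). If a Hadamard matrix of order $k+1$ also exists, then so does $N_{\mathbb R}(m,k,1/k)$.

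*Proof:* For the bound, put $\mu=1/k$ in (2). To attain it, let $\Psi$ be the point-by-block incidence matrix, which has $m(m-1)/(k(k-1))$ columns. As in [3], form $T$ by deleting one row from a DFT or Hadamard matrix of order $k+1$ and normalizing the columns. Two columns of $\Psi\circledast T$ from the same block have an inner product of modulus $1/k$. Two columns from different blocks share at most one row. ∎

For fixed $k$, the Steiner system exists for all sufficiently large $m$ with $(k-1)\mid(m-1)$ and $k(k-1)\mid m(m-1)$ [11].

## III. Upper Bounds for Larger Coherence

When $m$ is large, (2) gives no information for coherence appreciably above $1/k$. The next theorem covers that range.

***Theorem 2:*** Let $m\ge3k$, $\rho\ge0$ and $0<\Delta\le1$. Let $s$ be a positive integer such that $s-2s^2/k\ge\rho+\Delta$. Then
$$N_{\mathbb K}(m,k,\rho/k)\le\frac{66}{\Delta^2}\,k\left(\frac{Lm}k\right)^s,$$
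where $L=2$ for $\mathbb K=\mathbb R$ and $L=\lceil8\sqrt{s/\Delta}\,\rceil$ for $\mathbb K=\mathbb C$.

*Proof:* See Sec. VIII-B2. ∎

To compare this with the embedded frames, we normalize by (1).

*Definition 3 (Gain):* For an integer $r\ge1$ and $0\le\gamma<1$, the optimal gain is
$$\Gamma_{\mathbb K}=\frac{N_{\mathbb K}(m,k,(r+\gamma)/k)}{k(m/k)^{r+1}}.$$

***Corollary 2:*** Let $s=r+1$, $k\ge4s^2/(1-\gamma)$ and $m\ge3k$. Then
$$\Gamma_{\mathbb R}\le\frac{528}{(1-\gamma)^2}\,2^r,\qquad \Gamma_{\mathbb C}\le\frac{264}{(1-\gamma)^2}\left(\frac{162\,s}{1-\gamma}\right)^{s/2}.$$

*Proof:* Take $\rho=r+\gamma$ and $\Delta=(1-\gamma)/2$ in Theorem 2. In the complex case, $L\le9\sqrt{s/\Delta}$. ∎

If $m\ge2k^2$, we can apply the construction of [1] with a power of two $p\in(m/(2k),m/k]$ and add zero rows. Hence
$$N_{\mathbb C}(m,k,r/k)=\Theta_r\!\left(m^{r+1}/k^r\right)$$
uniformly over $k\ge4(r+1)^2$ and $m\ge2k^2$.

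*Remark 1:* Let $k\ge4s^2$, and let $\Psi$ have column weight $k$ and overlaps at most $r$. Counting $s$-subsets shows that $\Psi$ has at most $\binom ms/\binom ks\le\frac87(m/k)^s$ columns. By the Welch bound, a matrix $T$ with $k$ rows and coherence at most $s/k$ has at most $4k/3$ columns. Thus $\Psi\circledast T$ has fewer than $2B$ columns.

The next two sections show that other matrices do much better when $r$ is large.

## IV. Frames from Finite Fields

Let $q$ be a power of two, and let $d\in\mathbb F_q$ be nonzero. Assign distinct standard basis vectors of $\mathbb R^{q/2}$ to the cosets of $\{0,d\}$, and give the two elements of each coset opposite signs. This defines a map $v_d:\mathbb F_q\to\mathbb R^{q/2}$. Also set $v_0(y)=e_y\in\mathbb R^q$. For every $d$, the vectors $v_d(y)$ have weight one and unit norm, and
$$\langle v_d(y),v_d(y')\rangle=-\mathbf 1[y+y'=d]\qquad(y\ne y').\tag{4}$$

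### A. Construction with Entries of One Magnitude

Concatenating a Reed–Solomon code with a biorthogonal code is a standard way to build spherical codes; see [12]. We record what it gives here.

***Theorem 3:*** Let $q$ be a power of two and $1\le r<k\le q$. There is an explicit real UNTF with $m=kq/2$ rows, $2^r(m/k)^{r+1}$ columns, column weight $k$, and coherence at most $r/k$.

*Proof:* See Sec. VIII-B3. ∎

By Theorem 2, this construction is within a polynomial factor of the real optimum in the exponentially redundant regime of [1].

***Corollary 3:*** If $p\ge512$ is a power of two and $1\le r\le\sqrt p$, then
$$2^rp^{r+1}\le N_{\mathbb R}(p^2,p,r/p)\le1056\cdot2^rp^{r+5}.$$

*Proof:* For the lower bound, take $q=2p$ and $k=p$ in Theorem 3. For the upper bound, take $s=r+4$ and $\Delta=1$ in Theorem 2, noting that $2(r+4)^2/p\le3$. ∎

### B. Construction with Entries of Two Magnitudes

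Compared with (1), Theorem 3 gains a factor $2^r$ but loses a factor $k$. To keep both, we let many columns agree in $r+1$ places, and we add smaller entries that partly cancel every such agreement.

***Theorem 4:*** Let $r\ge1$ and $1/2<\gamma<1$, and let $k\ge(r+1)/(2\gamma-1)$ be a power of two. There is an explicit real matrix with $m=k^4/2$ rows, unit norm columns of weight $k$, coherence at most $(r+\gamma)/k$, and at least
$$\frac{2\gamma-1}{2(r+1)}\,2^r\,k\,(m/k)^{r+1}$$
columns.

*Proof:* See Sec. VIII-B4. ∎

## V. Frames from Hypergraph Packings

Spreading the cancellation over more entries allows any positive $\gamma$. The following construction does this and also uses complex phases. It requires many more rows.

***Theorem 5:*** Let $r\ge1$, $s=r+1$, $0<\gamma<1$ and $k\ge400s^2/\gamma^4$. For all $m\ge m_0(k,r,\gamma)$,
$$\Gamma_{\mathbb R}\ge\frac{\gamma^2}{20s}\,2^r,\qquad\Gamma_{\mathbb C}\ge\frac{\gamma^2}{20s}\left(\frac s6\right)^{s/2}.$$

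*Proof:* See Sec. VIII-B5. ∎

Combining Theorem 5 with Corollary 2 gives the growth of the optimal gain.

***Corollary 4:*** Fix $0<\gamma<1$. For every $r\ge1$, every $k\ge k_0$ as in Table I, and all $m\ge m_0(k,r,\gamma)$,
$$\Gamma_{\mathbb R}=2^{\,r+O_\gamma(\log2r)},\qquad\Gamma_{\mathbb C}=r^{r/2}\,e^{O_\gamma(r)}.$$
The implied constants do not depend on $k$ or $m$.

## VI. Discussion

- The frames obtained in [1] by embedding a DFT matrix in a $(2,k,m)$-Steiner system have exactly $k/(k+1)$ of the optimal number of columns. For example, the $(2,p,p^2)$-system gives $p^2(p+1)$ columns there, and the optimum is $p(p+1)^2$.

- The exponentially redundant frames of [1] have size $p^2\times p^{\sqrt p+2}$, density $1/p$ and coherence at most $1/\sqrt p$. For $p\ge1024$ a power of four, Corollary 3 shows that the real optimum at column weight $p$ is $(2p)^{\sqrt p+O(1)}$. A UNTF attains this rate.

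- Grouping columns by a short signed pattern and averaging each group is the method of [10]. For real entries of equal modulus, it is easily adjusted to give the exponent $r+1$. The difficulty is with unequal magnitudes, where the rounding in [10] costs a positive power of $k$ instead of saving one. Our proof of Theorem 2 replaces the rounding by a random greedy approximation with a fixed step length. This procedure is related to matching pursuit [13] and to Maurey's empirical method [14].

- Tensoring the blocks of two constructions, as in the proof of Theorem 4, follows the composition rule of [15]. The use of induced packings to enlarge a fixed configuration, as in Theorem 5, goes back to Frankl and Füredi [16].

## VII. Conclusions

We compared the embedding operation with all matrices of the same column weight. With a Steiner system and a simplex, it is exactly optimal at coherence $1/k$. For fixed $r$, $k\ge4(r+1)^2$ and $m\ge2k^2$, it has the optimal order at coherence $r/k$. In the range of Corollary 4, embedding in a binary matrix with column weight $k$ and overlaps at most $r$ loses a factor of about $2^r$ over $\mathbb R$ and about $r^{r/2}$ over $\mathbb C$.

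Two questions remain open here. We have not determined how the gain grows with $r$ when $\gamma=0$ and $k$ is arbitrarily large compared with $r$. We also do not know whether the sizes in Theorems 4 and 5 can be attained by tight frames.

## VIII. Appendix

### A. Induced Packings

The proof of Theorem 5 uses the following result of Frankl and Füredi. A partite version is proved in [17].

***Theorem 6 ([16]):*** Let $\mathcal H$ be a fixed nonempty family of $s$-subsets of a finite set $V$. As $m\to\infty$, there are $(1-o(1))\binom ms/|\mathcal H|$ copies $(V_i,\mathcal H_i)$ of $(V,\mathcal H)$ in $\{1,\dots,m\}$ with the following property. For $i\ne j$, we have $|V_i\cap V_j|\le s$, and $V_i\cap V_j$ belongs to neither $\mathcal H_i$ nor $\mathcal H_j$.

### B. Proofs of Theorems

#### 1) Proof of Theorem 1

Choose a set $\Omega$ of exactly $kM$ positions of $\Phi$ that contains all its nonzero entries. Write $\phi_j$ for the columns. For each row $i$, put
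$$\Omega_i=\{j:(i,j)\in\Omega\},\quad n_i=|\Omega_i|,\quad E_i=\sum_j|\phi_j(i)|^2,\quad F_i=\sum_{j\in\Omega_i}\phi_j\phi_j^*.$$
Then $\sum_in_i=kM$ and $\sum_iE_i=M$.

The $i$th diagonal entry of $F_i$ is $E_i$, and the other $m-1$ diagonal entries sum to $n_i-E_i$. Also, $\|F_i\|_F^2=\sum_{j,l\in\Omega_i}|\langle\phi_j,\phi_l\rangle|^2$. Therefore
$$E_i^2+\frac{(n_i-E_i)^2}{m-1}\le\|F_i\|_F^2\le\mu^2n_i^2+(1-\mu^2)n_i.\tag{5}$$
Divide by $n_i$ and sum over the rows with $n_i>0$. The Cauchy–Schwarz inequality gives
$$\sum_i\frac{E_i^2}{n_i}\ge\frac Mk,\qquad\sum_i\frac{(n_i-E_i)^2}{n_i}\ge\frac{(k-1)^2M}k.$$
Hence
$$\frac Mk\left(1+\frac{(k-1)^2}{m-1}\right)\le\mu^2kM+(1-\mu^2)m,$$
which is (2).

Suppose that $k<m$ and equality holds. Then every $n_i$ is positive, $E_i=n_i/k$, and both inequalities in (5) are equalities. The second equality says that distinct columns in $\Omega_i$ have inner products of modulus $\mu$. The first says that
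$$F_i=n_i(\beta I+\alpha e_ie_i^*),\qquad\beta=\frac{k-1}{k(m-1)},\quad\alpha=\frac{m-k}{k(m-1)}>0.$$
Now (5) reads $n_i\big(k^{-2}+(m-1)\beta^2-\mu^2\big)=1-\mu^2$, so all $n_i$ have a common value $n$. For $j\in\Omega_i$,
$$1+(n-1)\mu^2=\phi_j^*F_i\phi_j=n\big(\beta+\alpha|\phi_j(i)|^2\big).$$
Thus all entries in $\Omega$ have the same modulus, which must be $1/\sqrt k$. Every column therefore has weight $k$, and every row has weight $n$. Finally, $k\Phi\Phi^*=\sum_iF_i=n(m\beta+\alpha)I$, so $\Phi$ is a UNTF. ∎

#### 2) Proof of Theorem 2

Scale the $M$ columns so that $\|x\|^2=k$ and $|\langle x,x'\rangle|\le\rho$ for distinct columns $x,x'$. Let $c=1$ in the real case and $c=\cos(\pi/L)$ in the complex case. Put
$$\tau=\rho+\Delta/2,\qquad\kappa=c^2(k-\tau),\qquad\theta=e^{\tau-s}(k/\kappa)^s.$$
The hypothesis gives $\tau<s<k/2$, so $-s\log(1-\tau/k)\le2s^2/k$. In the complex case,
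$$s\log c^{-2}\le s\tan^2(\pi/L)\le16s/L^2\le\Delta/4.$$
In both cases, therefore,
$$\log\theta\le\rho+\frac\Delta2-s+\frac{2s^2}k+\frac\Delta4\le-\frac\Delta4.\tag{6}$$

We show that every column has a good chance of producing a short word, and that no word can be produced by too many columns.

*Step 1: A random approximation of each column.* Fix a column $x$ and set $u_0=0$. At step $j$, let $z=x-u_{j-1}$, and choose the index $i_j=i$ with probability $|z(i)|^2/\|z\|^2$. Let $\omega_j$ be the $L$th root of unity nearest to the phase of $z(i_j)$, with ties broken by a fixed rule. Define
$$u_j=u_{j-1}+\omega_je_{i_j},\qquad b_j=\operatorname{Re}\big(\overline{\omega_j}\,z(i_j)\big)\ge c\,|z(i_j)|>0,$$
$$G_j=k-\|x-u_j\|^2=2\operatorname{Re}\langle x,u_j\rangle-\|u_j\|^2.$$
Then $G_0=0$ and $G_j-G_{j-1}=2b_j-1$. Stop at the first $n$ with $G_n\ge\tau$, and output the word $((i_1,\omega_1),\dots,(i_n,\omega_n))$.

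Until the process stops, $\|z\|^2>k-\tau$. The choice made at step $j$ thus has conditional probability at most $b_j^2/\kappa$. Since $b^2\le e^{2b-2}$ for $b>0$, every trajectory of length $n$ satisfies
$$\prod_{j=1}^nb_j^2\le e^{G_n-n}.\tag{7}$$

*Step 2: The process often stops within $s$ steps.* All chosen indices lie in the support of $x$, and they determine the roots $\omega_j$. There are therefore at most $k^s$ trajectories that complete $s$ steps without stopping. By (7), each has probability at most $e^{\tau-s}\kappa^{-s}$. The process thus outputs a word of length at most $s$ with probability at least $1-\theta$.

*Step 3: The columns that produce a given word.* Fix a word $w$ of length $n\le s$. It determines $u_0,\dots,u_n$. Let $X_w$ be the set of columns that output $w$ with positive probability, and suppose it is nonempty. For $x\in X_w$, let $b_x$ be its value of $b_n$. Applying (7) to the first $n-1$ steps gives
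$$\Pr(x\text{ outputs }w)\le e^{\tau-n+1}\kappa^{-n}b_x^2.\tag{8}$$

With sums taken over $X_w$, put
$$S_1=\sum b_x,\quad S_2=\sum b_x^2,\quad a=\frac{S_2}{S_1},\quad y=\frac1{S_1}\sum b_x\,x.$$
The coherence assumption gives
$$\|y\|^2\le\rho+\frac{kS_2}{S_1^2}=\rho+\frac{ka^2}{S_2}.$$
On the other hand, each $x\in X_w$ satisfies
$$2\operatorname{Re}\langle x,u_n\rangle-\|u_n\|^2\ge\tau,\qquad\operatorname{Re}\big(\overline{\omega_n}\,(x-u_n)(i_n)\big)=b_x-1.$$
Averaging both relations with the weights $b_x/S_1$ yields
$$\|y\|^2=\big(2\operatorname{Re}\langle y,u_n\rangle-\|u_n\|^2\big)+\|y-u_n\|^2\ge\tau+(a-1)^2.$$
Comparing the two estimates, we obtain
$$S_2\le\frac{ka^2}{\Delta/2+(a-1)^2}\le k\left(1+\frac2\Delta\right)\le\frac{3k}\Delta.\tag{9}$$
The middle step is the Cauchy–Schwarz inequality applied to $a=(a-1)\cdot1+\sqrt{\Delta/2}\cdot\sqrt{2/\Delta}$.

*Step 4: Counting.* There are $(Lm)^n$ words of length $n$, and $Lm/(e\kappa)\ge6/e>2$. Summing (8) over columns and words, and using Step 2 and (9), gives
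$$M(1-\theta)\le\frac{3k}\Delta\,e^{\tau+1}\sum_{n=1}^s\left(\frac{Lm}{e\kappa}\right)^n\le\frac{6ek}\Delta\,\theta\left(\frac{Lm}k\right)^s.$$
By (6), $\theta/(1-\theta)\le4/\Delta$. Since $24e<66$, the theorem follows. ∎

#### 3) Proof of Theorem 3

Fix $E\subseteq\mathbb F_q$ with $|E|=k$. For each polynomial $f$ of degree at most $r$, let
$$\phi_f=k^{-1/2}\big(v_1(f(x))\big)_{x\in E}.$$
Since $\phi_{f+1}=-\phi_f$, we keep one polynomial from each pair $\{f,f+1\}$. This leaves $q^{r+1}/2=2^r(m/k)^{r+1}$ columns.

For distinct retained polynomials $f,g$, the sum $h=f+g$ is neither $0$ nor $1$. By (4),
$$k\langle\phi_f,\phi_g\rangle=\#\{x\in E:h(x)=0\}-\#\{x\in E:h(x)=1\}.$$
Both counts lie in $[0,r]$, which proves the coherence bound.

Let $f$ be uniform among all polynomials of degree at most $r$. Its values at two distinct points are independent and uniform. For uniform $y$, the vector $v_1(y)$ has mean zero and second moment matrix $(2/q)I$. Hence $\sum_f\phi_f\phi_f^T$ is a multiple of the identity. This sum is twice the frame operator of the retained columns, so they form a UNTF. ∎

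#### 4) Proof of Theorem 4

*Step 1: The construction.* Let $n$ be the largest power of two not exceeding $(2\gamma-1)k/(r+1)$. Let $\Lambda\subseteq\mathbb F_k$ be an additive subgroup of order $n$. Call the nonzero elements of $\Lambda$ *auxiliary* positions, and call the other elements of $\mathbb F_k$ *main* positions. For each auxiliary $a$, choose a character $\chi_a:\Lambda\to\{\pm1\}$ with $\chi_a(a)=-1$.

The columns are indexed by triples $(f_1,f_2,f_3)$ of polynomials over $\mathbb F_k$ such that:

- $f_1$ and $f_2$ have degree at most $r+1$, and their coefficients of $X^{r+1}$ are $\lambda$ and $\lambda^2$ for some $\lambda\in\Lambda$;
- $f_3$ has degree at most $r$, with one polynomial retained from each pair $\{f_3,f_3+1\}$.

A column has one block of length $k^3/2$ for each position. At a main position $x$, the block is
$$e_{(f_1(x),f_2(x))}\otimes v_1(f_3(x)).$$
At an auxiliary position $a$, put $F=f_2+af_1$, with formal derivative $F'$. The block is
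$$2^{-1/2}\chi_a(\lambda)\,e_{(F(a),F'(a))}\otimes v_1(f_3(a)).$$

There are $m=k^4/2$ rows and $nk^{3(r+1)}/2=n2^r(m/k)^{r+1}$ columns. By the choice of $n$, this is at least the stated number. Every column has weight $k$ and squared norm
$$k-\frac{n-1}2\ge k\,\frac{r+1/2}{r+\gamma}.$$
It remains to bound the inner products in modulus by $r+1/2$.

*Step 2: The inner products.* Take two distinct triples, and let $(h_1,h_2,h_3)$ be their sum. Squaring is additive in characteristic two, so the coefficients of $X^{r+1}$ in $h_1,h_2$ again have the form $\lambda,\lambda^2$ with $\lambda\in\Lambda$.

Call a position *active* if the first tensor factors of the two columns have the same label there. A main position $x$ is active exactly when $h_1(x)=h_2(x)=0$. An auxiliary position $a$ is active exactly when $(X+a)^2$ divides $h_2+ah_1$. With $\varepsilon(x)=\mathbf 1[h_3(x)=0]-\mathbf 1[h_3(x)=1]$, the inner product is
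$$\sum_{x\text{ active main}}\varepsilon(x)+\frac12\sum_{a\text{ active auxiliary}}\chi_a(\lambda)\,\varepsilon(a).\tag{10}$$

If $h_1=h_2=0$, then $\lambda=0$ and $h_3\notin\{0,1\}$. In this case (10) is a difference of two numbers in $[0,r]$.

Otherwise, let $\sigma$ and $\nu$ be the numbers of active main and active auxiliary positions. Clearly $\sigma\le r+1$. Every active position is a root of $H=h_2+Xh_1$, which has degree at most $r+2$. If $H=0$, then $h_1\ne0$ and $h_2+ah_1=(X+a)h_1$, so every active position is a root of $h_1$. In either case, $\sigma+\nu\le r+2$.

Moreover, $\sigma\ge r$ implies $\nu\le1$. Indeed, an active auxiliary $a$ then gives $h_2+ah_1$ at least $r+2$ roots, counted with multiplicity. This forces $h_2=ah_1$, which determines $a$.

These two facts show that $\sigma+\nu/2\le r+1/2$ whenever $\sigma\le r$, which bounds (10) in that case.

Finally, let $\sigma=r+1$. Then $h_1=\lambda\Pi$ and $h_2=\lambda^2\Pi$ for a monic polynomial $\Pi$, and $\lambda\ne0$. The unique active auxiliary position is $a=\lambda$, where $\chi_a(\lambda)=-1$. If the first sum in (10) has modulus at most $r$, we are done. If it has modulus $r+1$, then $h_3$ takes the same value, $0$ or $1$, at $r+1$ points and is therefore constant. In that case (10) equals $\pm(r+1-\frac12)$. ∎

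#### 5) Proof of Theorem 5

*Step 1: Phase patterns.* We need a set $Z\subset\mathbb K^s$ of vectors with entries of modulus one such that $|\langle z,z'\rangle|\le r$ for distinct $z,z'\in Z$. Over $\mathbb R$, take the $2^r$ sign vectors whose first entry is $1$.

Over $\mathbb C$, take a maximal such set, which is finite by compactness. Let $\xi_1,\dots,\xi_s$ be independent and uniform on $[-\pi,\pi]$, and put $Y=\sum_je^{\mathrm i\xi_j}$. Maximality gives $|Z|\Pr(|Y|>s-1)\ge1$.

The argument of $Y$ is uniform and independent of $|Y|$, and $(s-1)\cos(s^{-1/2})\ge s-3/2$. Hence
$$\Pr(|Y|>s-1)\le\pi\sqrt s\,\Pr(\operatorname{Re}Y>s-3/2).$$
Since $1-\cos\xi_j\ge2\xi_j^2/\pi^2$, the last event implies $\sum_j\xi_j^2<3\pi^2/4$. The unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}/\sqrt{\pi s}$. As $s\ge2$, it follows that
$$\Pr(|Y|>s-1)\le\sqrt\pi\left(\frac{3\pi e}{8s}\right)^{s/2}\le\left(\frac6s\right)^{s/2}.$$
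Thus $|Z|\ge(s/6)^{s/2}$ in the complex case.

*Step 2: A finite configuration.* Let $t=\lceil4/\gamma\rceil\le5/\gamma$, and let $n$ be the largest power of two not exceeding $\gamma k/(2ts)$. The assumption on $k$ gives
$$n>\frac{\gamma^2k}{20s}\ge\sqrt k\ge t.\tag{11}$$
Fix $E\subseteq\mathbb F_n$ with $|E|=t$. We use $tn$ auxiliary positions $a=(x,y)\in E\times\mathbb F_n$, and $k'=k-tn$ main positions $1,\dots,k'$.

Let $\mathcal J$ be the family of $s$-subsets of the main positions. Color each $J\in\mathcal J$ by the sum of its elements modulo $k'$. Two sets that share exactly $r$ elements receive different colors. Since $k'\le n^2$, we can assign distinct polynomials $c_1X+c_2X^2$ over $\mathbb F_n$ to the colors. Write $P_J$ for the polynomial assigned to $J$, and put $d(J,a)=y+P_J(x)$.

There is one column for each tuple $w=(w_J)_{J\in\mathcal J}$ with $w_J=(z_J,u_J)\in Z\times\mathbb F_n$. We index the entries of $z_J$ by the elements of $J$ in increasing order. The blocks of this column at a main position $i$ and at an auxiliary position $a$ are, respectively,
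$$\Big(\prod_{J\ni i}z_J(i)\Big)\bigotimes_{J\not\ni i}e_{w_J}\qquad\text{and}\qquad t^{-1/2}\bigotimes_{J\in\mathcal J}\big(e_{z_J}\otimes v_{d(J,a)}(u_J)\big).$$
Each block has exactly one nonzero entry. Every column thus has weight $k$, and its squared norm is
$$k'+n\ge k\left(1-\frac\gamma{2s}\right)\ge k\,\frac{r+\gamma/2}{r+\gamma}.\tag{12}$$

*Step 3: Inner products in the configuration.* For $w\ne w'$, let $D=\{J:w_J\ne w'_J\}$ and $I=\bigcap_{J\in D}J$.

A main position contributes to the inner product exactly when it lies in $I$, and its contribution has modulus one. By (4), an auxiliary position $a$ contributes exactly when
$$z_J=z'_J\quad\text{and}\quad d(J,a)=u_J+u'_J\qquad\text{for all }J\in D.$$
Its contribution is then $(-1)^{|D|}/t$. For any one $J$, the second condition holds at exactly $t$ positions, one for each $x\in E$. There are four cases.

1. If $D=\{J\}$ and $z_J\ne z'_J$, the inner product is $\langle z_J,z'_J\rangle$, which has modulus at most $r$.
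2. If $D=\{J\}$ and $z_J=z'_J$, the inner product is $s-t/t=r$.
3. If $|D|\ge2$ and $|I|\le r-1$, its modulus is at most $(r-1)+1=r$.
4. If $|D|\ge2$ and $|I|=r$, take distinct $J,J'\in D$. They have different colors, so $P_J+P_{J'}$ is nonconstant and has degree at most two. At most two auxiliary positions satisfy the conditions for both sets. The modulus is therefore at most $r+2/t$.

In every case, the modulus is at most $r+\gamma/2$.

*Step 4: Packing copies.* Let $V$ be the set of rows of the configuration, and let $M_0$ be its number of columns. Let $\mathcal H$ consist of the $s$-sets of rows that lie in main blocks and are contained in the support of some column.

Two columns $w,w'$ use the same rows at all positions of $J$ exactly when they differ at most in the component $w_J$. Each member of $\mathcal H$ is therefore contained in exactly $n|Z|$ supports. Hence
$$|\mathcal H|=\frac{M_0}{n|Z|}\binom{k'}s.$$

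Apply Theorem 6, and place a copy of the configuration on each set $V_i$. Two columns from different copies share at most $s$ rows, and all their entries have modulus at most one. If they share at most $r$ rows, their inner product has modulus at most $r$.

If they share $s$ rows, these rows form $V_i\cap V_j$, which belongs to neither $\mathcal H_i$ nor $\mathcal H_j$. Each column then has an auxiliary entry among these rows, so its restriction to them has squared norm at most $r+1/t$. By the Cauchy–Schwarz inequality, the inner product has modulus at most $r+1/t\le r+\gamma/2$.

By (12), the normalized matrix has coherence at most $(r+\gamma)/k$. Its number of columns is
$$(1-o(1))\,n|Z|\,\frac{\binom ms}{\binom{k'}s}\ge(1-o(1))\,n|Z|\,(m/k)^s.$$
The strict inequality in (11) and the bounds on $|Z|$ from Step 1 give the theorem for all sufficiently large $m$. ∎
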